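# Tight conditional time bounds for the bilevel knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact algorithms for the three bilevel knapsack variants that Caprara, Carvalho, Lodi, and Woeginger proved to be $\Sigma_2^p$-complete. With $N$ items, two variants can be solved in time $O^*(2^N)$ and the third in time $O^*(2^{N/2})$. We prove that all three exponents are optimal, unless there is an $\varepsilon>0$ such that, for every $\delta>0$, satisfiability of Boolean formulas with $n$ variables and size $n^{2-\delta}$ can be decided in time $O((2-\varepsilon)^n)$. Under this assumption, the meet-in-the-middle speedup of the single-level knapsack problem is lost when the leader sets the capacity or interdicts items, in the latter case even under unary encodings. When the players share a knapsack, the speedup survives and is optimal. The main step is unconditional: any such formula can be turned into only $n+o(n)$ integers whose subset sums leave a gap in a given interval if and only if the formula is satisfiable.

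**Key words.** bilevel programming, knapsack problem, subset sum, exact exponential algorithms, fine-grained complexity

**AMS subject classifications.** 90C27, 90C60, 68Q17

## 1. Introduction

A bilevel program is a game of two moves. The *leader* commits to a decision, the *follower* answers by solving an optimization problem of his own, and the leader's payoff depends on both moves. A basic question of the area is how much the second level adds to the cost of solving a problem.

Completeness for the class $\Sigma_2^p$ gives a qualitative answer, which is now known for many problems; see Grüne and Wulf [17]. It does not say how fast a problem can be solved exactly. Problems on the first and second level of the polynomial hierarchy are all solvable in exponential time, and what matters then is the exponent.

**Standard and bilevel knapsack problems.** Horowitz and Sahni [18] solve the knapsack problem with $N$ items in time $O^*(2^{N/2})$ by meeting in the middle. Here $O^*$ hides a polynomial in the input length.

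Caprara, Carvalho, Lodi, and Woeginger [6] analyzed three bilevel versions. The leader sets the capacity (DeRi, due to Dempe and Richter [12]), packs first into a shared knapsack (MACH, due to Mansi et al. [20]), or takes items away from the follower (DNeg, due to DeNegre [13]). They proved all three $\Sigma_2^p$-complete. Under unary encodings the first two are polynomially solvable and the third is NP-complete. Later work gave exact methods that perform well in practice [7, 23], an approximation scheme for general knapsack interdiction [8], and completeness results for more levels [4].

These results leave open whether one can meet in the middle on the second level. The known reductions lose a constant factor or more in the number of items. For instance, the one in [4] spends at least two items on every variable and two on every clause.

The closest fine-grained results concern single-level problems. Abboud, Bringmann, Hermelin, and Shabtay [1] derive from the strong exponential time hypothesis (SETH) that subset sum with target $T$ has no $T^{1-\varepsilon}2^{o(N)}$ algorithm. Cygan et al. [10] derive from SETH that hitting set needs time $2^{N-o(N)}$. We know of no earlier knapsack problem with matching bounds on the exponent in the number of items.

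**Our contributions.** We obtain such bounds for all three variants.

**Theorem 1.1.** *Let $N$ be the total number of items. The following holds in both the optimistic and the pessimistic scenario.*

*(a) DeRi and DNeg can be solved in time $O^*(2^N)$, and MACH in time $O^*(2^{N/2})$.*

*(b) Suppose that for some $0<\varepsilon<1$, DeRi or DNeg can be solved in time $O^*(2^{(1-\varepsilon)N})$, or MACH in time $O^*(2^{(1-\varepsilon)N/2})$. Then for every $\delta>0$, satisfiability of Boolean formulas and of branching programs with $n$ variables and size at most $n^{2-\delta}$ can be decided in time $2^{(1-\varepsilon)n+o(n)}$.*

The algorithms in (a) are elementary, and the substance lies in (b). The best satisfiability algorithms that we know of for these sizes take time $2^{n-n^{\eta}}$ with a constant $\eta<1$ [9]. Statement (b) is an unconditional implication. Reading it as a lower bound requires an assumption, which section 2.2 states and compares with SETH. Under that assumption, DNeg needs time $2^{N-o(N)}$ even in unary encoding.

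The proofs use only $1+o(1)$ items per Boolean variable for DeRi and DNeg, and $2+o(1)$ for MACH. The leader's move is an assignment, and the follower tries to exhibit one violated constraint. In DeRi he already needs $n$ items just to match the leader's $n$-bit capacity. This leaves him $o(n)$ items with which to select a constraint, learn the values of its variables, and evaluate it. The key idea is to let him *switch off* the items that correspond to the selected variables. A few auxiliary items must then stand in for them, and in doing so they reveal the values.

**Organization of this paper.** Section 2 contains the definitions, the hardness assumption, and three tools. Section 3 gives the algorithms. Section 4 gives the reductions, and section 5 treats unary encodings. Section 6 concludes.

## 2. Definitions and preliminaries

We write $a(X)=\sum_{i\in X}a_i$. The symbol $\tilde O$ hides powers of $\log n$, where $n$ is the number of Boolean variables.

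### 2.1. The three variants

We use the formulations of [6], in which all data are nonnegative integers or rationals. Among his optimal answers, the follower picks the best one for the leader in the *optimistic* scenario and the worst one in the *pessimistic* scenario.

- **DeRi.** The leader picks an integer $x$ with $C\le x\le C'$. The follower picks an item set $Y$ that maximizes $b(Y)$ subject to $b(Y)\le x$. The leader maximizes $Ax+a(Y)$.
- **MACH.** Each item belongs to one of the players. The leader picks a set $X$ of his items with $c(X)\le C$. The follower picks a set $Y$ of his items that maximizes $b'(Y)$ subject to $c'(Y)\le C-c(X)$. The leader maximizes $a(X)+a'(Y)$.
- **DNeg.** The leader removes an item set $X$ with $a(X)\le A$. The follower picks a set $Y$ disjoint from $X$ that maximizes $b(Y)$ subject to $b(Y)\le B$. The leader minimizes $b(Y)$.

The hardness proofs in [6] start from the following problem of Eggermont and Woeginger [15].

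> **Problem:** SUBSET-SUM-INTERVAL
>
> **Instance:** Positive integers $q_1,\dots,q_k$, $R$, and $r$, with $r\le k$.
>
> **Question:** Does the interval $[R,R+2^r)$ contain an integer that is not a subset sum of the $q_i$?

### 2.2. The hardness assumption

Circuits have fan-in two and arbitrary gates. Their size counts gates and input nodes. Our reductions start from the following problem.

> **Problem:** CIRCUIT-SYSTEM
>
> **Instance:** $n\ge2$ Boolean variables, and circuits $\Gamma_1,\dots,\Gamma_m$ over these variables, each of size at most $s$, where $1\le m,s\le n$.
>
> **Question:** Is there a *solution*, that is, an assignment on which every circuit outputs 1?

**Hypothesis 2.1.** *There is no $\varepsilon>0$ such that, for every fixed $\delta>0$, the instances of CIRCUIT-SYSTEM with $m,s\le n^{1-\delta}$ can be solved in time $O(2^{(1-\varepsilon)n})$.*

A *formula* is a binary tree with literals at the leaves and arbitrary binary gates. Its size is the number of leaves. A *branching program* is deterministic and acyclic, and its size is the number of nodes. The next lemma uses the classical device of cutting a computation into pieces and guessing the values at the cuts; compare Valiant [22].

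**Lemma 2.2.** *Fix $0<\delta<1$. A formula or branching program with $n$ variables and size at most $n^{2-\delta}$ can be turned in polynomial time into an equisatisfiable circuit system with $n+o(n)$ variables and $m,s=\tilde O(n^{1-\delta/2})$.*

*Proof.* Let $t=\lceil n^{1-\delta/2}\rceil$. While the formula has at least $t$ leaves, choose a lowest node with at least $t$ leaves below it. It has fewer than $2t$ leaves below it. Replace its subtree by a new variable, and add a circuit that tests whether this variable equals the value of the subtree. Each step lowers the number of leaves by at least $t-1$, so there are $O(t)$ steps. What remains of the formula is the last circuit.

For a branching program, sort the nodes topologically and cut the list into $O(t)$ groups of at most $t$ consecutive nodes. Let $\pi_0$ be the start node. For group $i$, introduce $O(\log n)$ variables that name a node $\pi_i$. Circuit $i$ starts with a pointer at $\pi_{i-1}$ and scans the non-sink nodes of group $i$ in order. Whenever the pointer equals the scanned node, it moves to the successor prescribed by the assignment. The circuit then compares the pointer with $\pi_i$. This takes $O(t\log n)$ gates. A last circuit tests whether the final pointer is an accepting sink. ∎

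Hence Hypothesis 2.1 holds if, for some $\delta>0$, formulas or branching programs of size $n^{2-\delta}$ admit no satisfiability algorithm with base below 2. Formulas and branching programs of much larger size were used as a source of hardness in [2].

By the sparsification lemma [19], SETH also implies Hypothesis 2.1, and only formulas of linear size are needed for this. We avoid assuming SETH because a recent preprint, cited in [14], announces that even the exponential time hypothesis is false. That statement yields fast algorithms for formulas of size $O(n)$. We know of no way to deduce from it a failure of Hypothesis 2.1, which concerns nearly quadratic size, but we have not examined the methods of the preprint. Theorems 1.1 and 4.1 do not depend on any hypothesis.

### 2.3. Three tools

The first tool lets the follower select one of $m$ circuits, while paying for the gates of only one.

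**Lemma 2.3.** *Let $\Delta_1,\dots,\Delta_m$ be circuits of size at most $h=n^{O(1)}$ over a common vector $u$ of at most $h$ input bits. In polynomial time one can construct $\tilde O(h)$ linear equations, in $u$ and $m+\tilde O(h)$ further 0-1 variables, with the following property. A vector $u$ extends to a 0-1 solution if and only if some $\Delta_j$ accepts $u$. All coefficients and right-hand sides are integers of absolute value at most 2.*

*Proof.* Valiant [21] constructs a universal circuit $U$ of size $\tilde O(h)$. For every circuit $\Delta_j$ of size at most $h$, one can compute in polynomial time a bit string $\pi^j$ with $U(u,\pi^j)=\Delta_j(u)$ for all $u$.

Introduce 0-1 variables $e_1,\dots,e_m$ and $\pi_t$, with the equations
$$\sum_j e_j=1,\qquad \pi_t=\sum_j\pi^j_t\,e_j\quad\text{for all }t .$$
They say that $\pi$ is one of the strings $\pi^j$.

Write $U$ with NAND gates and give every gate a variable. A gate $g$ with inputs $g',g''$ gets one more 0-1 variable $f$ and the equation $g'+g''+2g-f=2$. This equation is solvable in $f$ exactly when $g=1-g'g''$. Finally, require the output to be 1. ∎

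The second tool is a standard use of residue classes for group testing; compare [16].

**Lemma 2.4.** *Let $J_1,\dots,J_m\subseteq\{1,\dots,d\}$ have size at most $s$, where $d,m,s\le n$. In polynomial time one can find a family $\mathcal K$ of $O(s\log^3n)$ subsets of $\{1,\dots,d\}$ such that, for every $j$ and every $w\in J_j$, some member $K(j,w)\in\mathcal K$ satisfies*
$$K(j,w)\cap J_j=\{w\}.\tag{1}$$

*Proof.* Consider the first $2s\lceil\log_2n\rceil$ primes, which are all of size $O(s\log^2n)$. A prime *serves* the pair $(j,w)$ if it divides no difference $w-w'$ with $w'\in J_j\setminus\{w\}$. Each difference has fewer than $\log_2n$ prime divisors, so every pair is served by at least half of the primes.

By averaging, any set of pairs has a prime that serves at least half of its members. There are at most $n^2$ pairs, so a greedy choice of $O(\log n)$ primes serves them all. Let $\mathcal K$ consist of the residue classes modulo the chosen primes. ∎

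The third tool is the usual aggregation of equations. Let $L_1,\dots,L_e$ be affine functions of a 0-1 vector $y$, with integer coefficients. Let the integer $D$ exceed all values $|L_t(y)|$. Then
$$L_1(y)=\dots=L_e(y)=0\iff \sum_{t=1}^e D^{t-1}L_t(y)=0.\tag{2}$$
Indeed, if $t$ is the first index with $L_t(y)\ne0$, then the sum is not divisible by $D^t$.

To *normalize* a single equation, we delete the variables with coefficient zero and substitute $1-y_i$ for every variable $y_i$ with a negative coefficient. All coefficients become positive, and the right-hand side shifts by a constant.

## 3. Exact algorithms

This section proves Theorem 1.1(a).

### 3.1. Algorithms for DeRi and DNeg

For DeRi, sort the $2^N$ item sets by weight. As long as the capacity stays between two consecutive distinct weights, or above the last one, the follower's optimal sets do not change. On each such range the leader's objective is an affine function of $x$, in either scenario. It therefore suffices to try the smallest and the largest feasible integer in each range.

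For DNeg, let $V(Z)$ be the follower's optimal value when the set $Z$ is available. If $b(Z)\le B$, then $V(Z)=b(Z)$. Otherwise $V(Z)=\max_{i\in Z}V(Z\setminus\{i\})$. This recursion gives all values in time $O^*(2^N)$, and the leader scans the complements of his feasible moves.

### 3.2. An algorithm for MACH

Let the leader own $N_1$ items and the follower $N_2$ items. The follower maximizes the pair $(b'(Y),\pm a'(Y))$ lexicographically, with the plus sign in the optimistic scenario. These pairs are additive, and their order is invariant under translation. Put $t=\lfloor|N_1-N_2|/2\rfloor$.

Suppose first that $N_1\le N_2$. Set aside $t$ items of the follower. Sort the subsets of his other items by weight, and record the best pair in each prefix of the list. For each move of the leader and each subset of the $t$ items, one binary search finds the follower's best completion. This determines the follower's answer to every move in total time $O^*(2^{N_2-t}+2^{N_1+t})$.

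Now suppose that $N_1>N_2$. The weights of the follower's sets cut $[0,\infty)$ into at most $2^{N_2}$ half-open intervals. While the residual capacity stays in one interval $I$, the follower's best pair is constant, and hence so is $a'(Y)$. Set aside $t$ items of the leader. Store the subsets of his other items in a search tree, ordered by weight and annotated with maximum profits. For each interval $I$ and each subset $X$ of the $t$ items, one range query finds the most profitable stored set $X'$ with $C-c(X)-c(X')\in I$. The total time is $O^*(2^{N_1-t}+2^{N_2+t})$.

Both bounds are $O^*(2^{N/2})$.

## 4. Hardness results under binary encodings

**Theorem 4.1.** *From an instance of CIRCUIT-SYSTEM one can construct in polynomial time each of the following.*

*(a) An instance of SUBSET-SUM-INTERVAL with $k\le n+m+\tilde O(\sqrt{ns})$, in which every number has at most $n+\tilde O(\sqrt{ns})$ bits. Its answer is YES if and only if the system has a solution.*

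*(b) An instance of DeRi with $k+1$ items and $C'\le2^{n+\tilde O(\sqrt{ns})}$, and an instance of MACH with at most $2k+1$ items. In both, and in either scenario, the optimal value is 1 if the system has a solution and 0 otherwise.*

*(c) An instance of DNeg with at most $n+m+\tilde O(\sqrt{ns})$ items, in which every number is an integer with $\tilde O(\sqrt{ns})$ bits. Its optimal value is less than $B$ if and only if the system has a solution.*

The constructions share the following setup. Let
$$\beta=\lceil\sqrt{n/s}\,\rceil,\qquad d=\lceil n/\beta\rceil .$$
Add fewer than $\beta$ unused variables, and arrange the variables into $d$ *words* of $\beta$ bits each. We write $z_{w,i}$ for bit $i$ of word $w$. Since $s\le n$, we have
$$d=O(\sqrt{ns}),\qquad s\beta=O(\sqrt{ns}),\qquad d\beta=n+O(\sqrt{ns}).\tag{3}$$
Let $J_j$ be the set of words from which $\Gamma_j$ reads a variable, and apply Lemma 2.4 to these sets. We call the members of $\mathcal K$ *buckets*.

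A *register* is a group of 0-1 variables that is read as an integer in binary. Its value is a linear function of these variables.

### 4.1. The hardness proof for SUBSET-SUM-INTERVAL

Let $\mu_w$ be the least power of the $w$th prime that is at least $2^\beta$. The numbers $\mu_1,\dots,\mu_d$ are pairwise coprime. They are at most $2^\gamma$ for an integer $\gamma=\beta+O(\log n)$. Put
$$\Pi=\mu_1\cdots\mu_d,\qquad r=\lceil\log_2\Pi\rceil\le d\gamma .$$
Let $E_w\in[0,\Pi)$ be congruent to 1 modulo $\mu_w$ and to 0 modulo the other moduli.

An integer $S\in[0,2^r)$ encodes the assignment $z(S)$ whose word $w$ consists of the lowest $\beta$ bits of $S\bmod\mu_w$. By the Chinese remainder theorem, every assignment is encoded by some $S$.

We build a system of 0-1 equations with parameter $S$. It uses the following registers.

- For every word $w$, a *main register* $Y_w$ with $\gamma$ bits.
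- For every word $w$, a *counter* $T_w$ with $\lceil\log_2(\gamma+1)\rceil$ bits.
- For every bucket $K$, a register $G_K$ with $\gamma$ bits.
- A register $Q$ with $\gamma+O(\log n)$ bits, enough to hold $d(1+|\mathcal K|)2^\gamma$.

The parameter occurs only in the equation
$$\sum_{w=1}^dE_w\Bigl(Y_w+\sum_{K\ni w}G_K\Bigr)+\Pi\,(1-Q)=S.\tag{4}$$
The sum over $w$ lies in $[0,\Pi d(1+|\mathcal K|)2^\gamma)$, and $0\le S<2\Pi$. Hence (4) is solvable in $Q$ if and only if
$$Y_w+\sum_{K\ni w}G_K\equiv S\pmod{\mu_w}\qquad\text{for all }w.\tag{5}$$
For every $w$ we add the equation
$$(\text{sum of the bits of }Y_w)-T_w=0.\tag{6}$$

Next we define circuits $\Delta_1,\dots,\Delta_m$. They read the counters and the bucket registers, but not the main registers. Circuit $\Delta_j$ accepts if and only if the following conditions hold.

(i) $T_w=0$ for all $w\in J_j$.

(ii) $G_{K(j,w)}<\mu_w$ for all $w\in J_j$, and $G_K=0$ for all other buckets $K$.

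(iii) $\Gamma_j$ outputs 0 when each word $w\in J_j$ is read from the lowest $\beta$ bits of $G_{K(j,w)}$.

By (3), the size and the number of inputs of these circuits are $O(d\log(\gamma+1)+|\mathcal K|\gamma+s)=\tilde O(\sqrt{ns})$. We complete the system with the equations that Lemma 2.3 gives for them.

**Lemma 4.2.** *For $0\le S<2^r$, the system has a 0-1 solution if and only if $z(S)$ is not a solution of the circuit system.*

*Proof.* By (1), the buckets $K(j,w)$ with $w\in J_j$ are distinct, and each contains no other word of $J_j$. So if all other bucket registers are zero, then
$$\sum_{K\ni w}G_K=G_{K(j,w)}\qquad\text{for all }w\in J_j.\tag{7}$$

(Proof of if.) Let $\Gamma_j$ output 0 on $z(S)$. Set $G_{K(j,w)}=S\bmod\mu_w$ for $w\in J_j$, and set the other bucket registers to zero. For every word $w$, set
$$Y_w=\Bigl(S-\sum_{K\ni w}G_K\Bigr)\bmod\mu_w .$$
Then (5) holds, and we choose $Q$ and the counters to satisfy (4) and (6). By (7), we have $Y_w=0$, and hence $T_w=0$, for all $w\in J_j$. Thus $\Delta_j$ accepts, and Lemma 2.3 supplies the remaining variables.

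(Proof of only if.) In any 0-1 solution, some $\Delta_j$ accepts. Let $w\in J_j$. By (i) and (6) we have $Y_w=0$. Then (5) and (7) give $G_{K(j,w)}\equiv S\pmod{\mu_w}$, and (ii) gives $G_{K(j,w)}=S\bmod\mu_w$. So in (iii) the circuit $\Gamma_j$ is evaluated on the words of $z(S)$, and it outputs 0. ∎

The main registers contain $d\gamma=n+\tilde O(\sqrt{ns})$ variables, and there are $m+\tilde O(\sqrt{ns})$ other variables. Apart from (4), there are $e=\tilde O(\sqrt{ns})$ equations $L_t(y)=0$, whose coefficients are polynomially bounded in $n$. So (2) applies to them with some $D=n^{O(1)}$.

Let $\Lambda(y)$ be the left side of (4). Choose an integer $M\le\Pi\,2^{\gamma}n^{O(1)}$ that exceeds $|\Lambda(y)-S|$ for all $y$ and all $S\in[0,2^r)$. Then the whole system is equivalent to
$$\Lambda(y)+M\sum_{t=1}^eD^{t-1}L_t(y)=S .$$
Normalization turns this into $\sum_iq_iy_i=R_0+S$, with positive integers $q_i$ and an integer $R_0$ that do not depend on $S$.

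To make the interval positive, add the number $q_0=1+|R_0|+\sum_iq_i$ and put $R=R_0+q_0$. Since $R$ exceeds the sum of the old numbers, every subset with sum $R+S$ contains $q_0$. By Lemma 4.2,
$$R+S\text{ is not a subset sum}\iff z(S)\text{ solves the circuit system}.$$

The $d\gamma$ bits of the main registers have positive coefficients in the aggregated equation and are not deleted. Hence $r\le d\gamma\le k$. All numbers have at most $\log_2M+e\log_2D+O(\log n)=n+\tilde O(\sqrt{ns})$ bits. This proves Theorem 4.1(a). ∎

The leading term $n$ is best possible for an encoding in which every assignment has its own target. If the circuit system has no solution, then at least $2^n$ targets must be subset sums, and this requires $k\ge n$.

### 4.2. The hardness proofs for DeRi and MACH

Here we apply the reductions of [6, sections 3.1 and 3.2], which we recall in order to count their items.

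The follower gets one item of weight $q_i$ for every $i$, and one special item of weight $1/2$. His profits equal his weights. The leader earns 1 if the special item is packed, and nothing otherwise.

Suppose that the follower has integer capacity $x\ge1$. If $x$ is a subset sum of the $q_i$, he fills the knapsack exactly, and this is impossible with the special item. If $x$ is not a subset sum, every feasible set without the special item leaves room for it, so every optimal set contains it. In both cases the scenario is irrelevant.

For DeRi we put $A=0$, $C=R$, and $C'=R+2^r-1$. For MACH we put $C=R+2^r-1$ and give the leader $r\le k$ items of profit zero and weights $1,2,\dots,2^{r-1}$. In both instances, the capacities that the leader can offer are exactly the integers in $[R,R+2^r)$. This proves Theorem 4.1(b). ∎

### 4.3. The hardness proof for DNeg

The reduction to DNeg in [6] adds $2r$ items, which is too many here. We therefore let the leader write the assignment directly into the set of surviving items.

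The follower can show that an item is present by packing it, but he cannot show that an item is absent. We deal with this by forcing every word to retain the same total weight. The encoding is Berger's code [3], and blocks of fixed weight play a similar role in [10].

Let $\lambda=\lceil\log_2(\beta+1)\rceil$. The *main items* and the leader's budget are as follows.

- Every word $w$ has $\beta$ *data items* $(w,i)$, each with $a$-weight 1.
- Every word has $\lambda$ *check items*, with $a$-weights $1,2,\dots,2^{\lambda-1}$.
- The budget is $A=d(2^\lambda-1)$.

The main items have total $a$-weight $d\beta+A$. So a set of main items can be removed if and only if the remaining ones have $a$-weight at least $d\beta$.

Each main item has a 0-1 variable that says whether the follower packs it. The variable of $(w,i)$ is $y_{w,i}$. We introduce registers $T_w$ and $G_{K,i}$, each with $O(\log n)$ bits and large enough for the equations
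$$(a\text{-weight of the packed items of word }w)-T_w=0,\qquad \sum_{w\in K}y_{w,i}-G_{K,i}=0 .\tag{8}$$
Here $w$ ranges over the words, $K$ over the buckets, and $i$ over the $\beta$ positions. The following circuits read only these registers.

- Circuit $\Delta_0$ accepts if and only if $T_w>\beta$ for some $w$.
- For $1\le j\le m$, circuit $\Delta_j$ accepts if and only if $T_w=\beta$ for all $w\in J_j$, $T_w=0$ for all $w\notin J_j$, and $\Gamma_j$ outputs 0 when each of its variables $z_{w,i}$ is read from the lowest bit of $G_{K(j,w),i}$.

By (3), their size and number of inputs are $\tilde O(\sqrt{ns})$. Add the equations of Lemma 2.3 to (8), aggregate by (2), and normalize. This gives a single equation $\sum_ib_iy_i=B$.

The variables of the main items occur only in (8). Their coefficients there are nonnegative, and each has at least one positive coefficient. So normalization neither deletes nor complements them, and their coefficients $b_i$ become the follower's weights of the main items. Every other remaining variable becomes an *auxiliary item*, with its coefficient as $b$-weight and with $a$-weight $A+1$. The leader cannot remove auxiliary items.

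By construction, a set of main items can be completed by auxiliary items to $b$-weight exactly $B$ if and only if some $\Delta_j$ with $0\le j\le m$ accepts the register values that the set defines in (8). The set of all main items is accepted by $\Delta_0$, so $B$ is positive.

We claim that the leader can keep the follower below $B$ if and only if the circuit system has a solution.

(Proof of if.) Let $z$ be a solution. In word $w$, the leader leaves the data items with $z_{w,i}=1$, together with check items of total $a$-weight $\beta-\sum_iz_{w,i}$. He removes all other main items. Every word retains $a$-weight exactly $\beta$, so this move is feasible.

Suppose that the follower reaches $B$. Since all $T_w\le\beta$, the accepting circuit is some $\Delta_j$ with $j\ge1$. The conditions on the $T_w$ force him to pack all surviving items of the words in $J_j$ and no other main item. By (1), we get $G_{K(j,w),i}=z_{w,i}$ for all $w\in J_j$. Hence $\Gamma_j$ outputs 0 on $z$, a contradiction.

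(Proof of only if.) Assume that there is no solution, and consider any feasible move of the leader. If some word retains $a$-weight more than $\beta$, the follower packs its surviving items, and $\Delta_0$ accepts.

Otherwise every word retains exactly $\beta$, because the total is at least $d\beta$. The surviving data items define an assignment $z$, on which some $\Gamma_j$ outputs 0. The follower packs the surviving items of the words in $J_j$. By (1), circuit $\Delta_j$ reads the correct values of $z$ and accepts. In both cases the follower reaches $B$.

There are $d(\beta+\lambda)=n+\tilde O(\sqrt{ns})$ main items and $m+\tilde O(\sqrt{ns})$ auxiliary items. We aggregated $\tilde O(\sqrt{ns})$ equations with $D=n^{O(1)}$, so all numbers have $\tilde O(\sqrt{ns})$ bits. This proves Theorem 4.1(c). ∎

### 4.4. The lower bounds

If $m,s\le n^{1-\delta}$ for a fixed $\delta>0$, then Theorem 4.1 produces at most $n+o(n)$ items for DeRi and DNeg, and at most $2n+o(n)$ items for MACH. Any of the algorithms supposed in Theorem 1.1(b) therefore solves these circuit systems in time $2^{(1-\varepsilon)n+o(n)}$. Together with Lemma 2.2, this proves Theorem 1.1(b). It also proves the following statement.

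**Corollary 4.3.** *Assume Hypothesis 2.1, and let $\varepsilon>0$. Then DeRi and DNeg cannot be solved in time $O^*(2^{(1-\varepsilon)N})$, MACH cannot be solved in time $O^*(2^{(1-\varepsilon)N/2})$, and SUBSET-SUM-INTERVAL cannot be solved in time $O^*(2^{(1-\varepsilon)k})$.*

## 5. Hardness results under unary encodings

Brotcorne, Hanafi, and Mansi [5] solve DeRi by dynamic programming in time $O(NC')$. For DNeg in unary encoding, the follower's problem is polynomially solvable. The bounds on the numbers in Theorem 4.1 limit what can be gained from either fact.

**Theorem 5.1.** *Assume Hypothesis 2.1, and let $0<\varepsilon<1$.*

*(a) DNeg cannot be solved in time $2^{(1-\varepsilon)N}L^{O(1)}$, where $L$ is the length of the input in unary encoding.*

*(b) DeRi in binary encoding cannot be solved in time $O^*\bigl(\max\{2^N,C'\}^{1-\varepsilon}\bigr)$.*

*Proof.* Let $m,s\le n^{1-\delta}$. The numbers in Theorem 4.1(c) have $o(n)$ bits. So the unary instance has length $L=2^{o(n)}$ and can be written down in time $2^{o(n)}$. In Theorem 4.1(b), both $2^N$ and $C'$ are at most $2^{n+o(n)}$. Either algorithm would solve the circuit system in time $2^{(1-\varepsilon)n+o(n)}$ for every fixed $\delta>0$, contrary to the hypothesis. ∎

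In the hard instances of DNeg, dynamic programming evaluates any single move of the leader in time $2^{o(n)}$. The lower bound thus comes from the search over the leader's moves. For DeRi, enumeration and dynamic programming both have the optimal exponent, even on instances where their running times essentially coincide.

## 6. Conclusions

Under Hypothesis 2.1, the optimal bases of the running time are $2$ for DeRi, $\sqrt2$ for MACH, and $2$ for DNeg. Measured in the number of items, three problems that are complete for the same complexity class thus have different exponents. For DeRi and DNeg, the second level costs at least the square of the time needed for the single-level problem, up to subexponential factors.

Some restriction on the size of the formulas is needed for polynomial time reductions of our kind. The method of Frank and Tardos [24] replaces the numbers in the decision version of DNeg by equivalent numbers with $O(N^3)$ bits, so that the instance has $O(N^4)$ bits. Dell and van Melkebeek [11] show that 5-SAT with $n$ variables has no polynomial time compression to $O(n^{5-\varepsilon})$ bits, unless the polynomial hierarchy collapses. Barring such a collapse, formulas of arbitrary polynomial size cannot be reduced in polynomial time to DNeg with $O(n)$ items.

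Two questions remain open. Our hard instances of DNeg have weights of subexponential size; can DNeg be solved with a base below 2 when all weights are polynomial in $N$? Our hard instances of MACH give both players about the same number of items; what is the optimal exponent when one player owns most of them?
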